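# Global optimality of the proximal gradient algorithm for Sharpe ratio maximization without the initial sign condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cai, Lai and Li showed that a proximal gradient algorithm (PGA) solves a class of fractional optimization problems globally if the numerator is nonpositive at the initial point. For the Sharpe ratio, this means that the initial portfolio must not lose money. We ask how often the algorithm fails when this condition is dropped. For a class of return-to-risk ratios on polytopes, we prove that PGA converges to a local minimizer from any fixed initial point, for almost every return vector. We then count exactly the nonglobal local minimizers over all sign changes of the data. For $N$ assets with any sign-invariant density of returns, it follows that PGA fails with probability at most $(N-1)2^{-N}$, whereas the sign condition fails with probability $1/2$. Under any number of additional sign-invariant linear constraints, we obtain an explicit bound that never exceeds $1/4$. Both bounds are attained. For Gaussian returns with nonnegative means and correlations at most $\rho\in(0,1)$, the failure probability is at most $N^{1-1/\rho+o(1)}$ in the limit of vanishing regularization.

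**Keywords** Fractional optimization · global optimum · proximal gradient algorithm · Sharpe ratio · average-case analysis

**Mathematics Subject Classification** 90C26 · 90C32 · 60D05

## 1 Introduction

Maximizing the return of a portfolio per unit of risk is a basic instance of single-ratio fractional optimization. With $N\geq2$ assets and $\ell\geq0$ side constraints, the problem reads
$$
\min_{w\in\Omega}\left\{F(w):=\frac{f(w)}{g(w)}\right\},\qquad f(w):=-p^\top w, \tag{1.1}
$$
where $p\in\mathbb R^N$ is the vector of mean returns, $g$ is a convex measure of risk, $C\in\mathbb R^{\ell\times N}$, and
$$
\Omega:=\{w\in\mathbb R^N\mid w\geq0,\ Cw\geq0,\ \mathbf 1^\top w=1\}.
$$
A constraint $\tilde Cw\leq d$ corresponds to $C=d\mathbf 1^\top-\tilde C$. If $g$ is the standard deviation, then $-F$ is the Sharpe ratio (SR).

The difficulty of (1.1) depends on the sign of $f$. If some feasible portfolio is profitable, SR maximization reduces to a tractable complementarity problem [21]. If none is, the problem is NP-hard, since the choice $p=-\mathbf 1$, $g=\|\cdot\|_2$ gives norm maximization over a polytope [2].

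Proximal methods for fractional problems were developed by Boţ and Csetnek [3], Zhang and Li [24], and Boţ et al. [4]; see [10] for a recent account. For convex denominators, these works establish stationarity. Lin, Cai, Lai and Li [14] proved that PGA reaches a global minimizer whenever $f(w^0)\leq0$. They also gave examples in which this condition is violated and PGA succeeds anyway. This leads to our question: *how often does PGA fail if the sign of $f(w^0)$ is ignored?*

We give three results.

1. For every fixed initial point and almost every $p$, PGA either converges to the global minimizer or stops after finitely many steps at a vertex that is a nonglobal local minimizer (Theorem 1). We call such a point a *trap*.

2. Reversing the signs of assets and side constraints produces $2^{N+\ell}$ versions of a problem. For generic data they contain exactly $\binom{N+\ell-1}{N-2}$ traps in total, whatever the returns and the measure of risk (Theorem 2). This yields distribution-free bounds on the failure probability (Theorem 3), the main one of which is attained for all $N$ and $\ell$ (Proposition 2).

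3. For correlated Gaussian markets, we bound the expected number of traps when the means are nonnegative, and compute it when they are zero (Theorem 4).

Section 2 discusses related works. Section 3 analyzes the convergence of PGA, Section 4 derives the probability bounds, and Section 5 concludes.

## 2 Related works

### 2.1 Lin, Cai, Lai and Li's approach

Let $P_\Omega$ denote the projection onto $\Omega$. For (1.1), the PGA of [14] is
$$
w^{k+1}=P_\Omega\big(w^k-\alpha G(w^k)\big),\qquad G(w):=-p-F(w)\nabla g(w). \tag{2.1}
$$
It is a special case of the method in [24]. Let $L_{\nabla g}$ be a Lipschitz constant of $\nabla g$ on $\Omega$. Since $|F|\leq\|p\|_2/\min_\Omega g$ on $\Omega$, the step size condition of [14] is met by
$$
\alpha=r/\|p\|_2,\qquad r>0,\qquad rL_{\nabla g}<\min_\Omega g. \tag{2.2}
$$

Given a return matrix $R\in\mathbb R^{T\times N}$ with $T\geq2$, and a regularization parameter $\epsilon>0$, the SR model of [14] uses
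$$
p=\tfrac1TR^\top\mathbf 1,\qquad Q=\tfrac1{\sqrt{T-1}}(R-\mathbf 1p^\top),\qquad g(w)=\sqrt{\|Qw\|_2^2+\epsilon\|w\|_2^2}. \tag{2.3}
$$
The algorithm SRM-PGA takes $\ell=0$, $w^0=\mathbf 1/N$ and $r=0.99\epsilon/(2N\lambda_1)$, where $\lambda_1$ is the largest eigenvalue of $Q^\top Q+\epsilon I$. It satisfies (2.2) because $\min_\Omega g\geq\sqrt{\epsilon/N}$ and one can take $L_{\nabla g}=2\lambda_1\sqrt{N/\epsilon}$ [14, Section 4.1].

We study this iteration unchanged, in exact arithmetic and without a stopping rule. The subsequent work [15] instead applies a proximal gradient method to a quadratic reformulation, whose equivalence to the SR model requires a profitable portfolio.

### 2.2 Davis and Drusvyatskiy's approach

Proofs that an algorithm avoids saddle points usually randomize the initial point and require that preimages of null sets be null [13, 19]. A projection onto a polytope lacks this property, and projected gradient descent can converge to a saddle point with positive probability [20]. Davis and Drusvyatskiy [9] restore the property by relaxing the iteration.

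These results do not apply to SRM-PGA, which is unrelaxed and has a deterministic initial point. We use analytic continuation in $p$ instead. Our proof also uses two classical ideas: generic strict complementarity [23] and finite identification of active constraints [6].

### 2.3 The sign-invariant approach

Averaging over the directions of inequalities is a classical device in the analysis of random polytopes and the simplex method [1, 12, 16]. We borrow from it the observation that a given vertex satisfies the optimality conditions for exactly one choice of signs. In linear programming every such vertex is globally optimal. For (1.1) this is false, and we compute the excess.

Other probabilistic studies describe the optimal solutions of random portfolio problems [5] and random quadratic programs on the simplex [7]. We know of no earlier bound for the success probability of (2.1) beyond the one implied by the sign condition.

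## 3 Proximal gradient algorithm without the sign condition

We impose the following condition on the denominator.

**Assumption 1.** The function $g$ is convex and positively homogeneous, and it is strictly convex on every line that misses the origin. On $\mathbb R^N\setminus\{0\}$ it is positive and has a locally Lipschitz gradient. There are finitely many positive real-analytic functions $g_j$ on $\mathbb R^N\setminus\{0\}$ such that, at each $w\neq0$, $g$ has the same value and gradient as one of them.

The standard deviation in (2.3) satisfies Assumption 1. So does the semideviation
$$
g(w)=\sqrt{\|\min\{Qw,0\}\|_2^2+\epsilon\|w\|_2^2}, \tag{3.1}
$$
with one function $g_j$ for each subset of the rows of $Q$.

Put $m:=N+\ell$. Let $a_1,\dots,a_m$ be the coordinate vectors $e_1,\dots,e_N$ followed by the rows of $C$. For $w\in\mathbb R^N$ and $I\subset\{1,\dots,m\}$, define
$$
I(w):=\{i\mid a_i^\top w=0\},\qquad L_I:=\{x\mid a_i^\top x=0\ \text{for all } i\in I\},\qquad A_I:=\{x\in L_I\mid\mathbf 1^\top x=1\}.
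$$
For $w\in\Omega$, a neighborhood of $w$ in $A_{I(w)}$ is contained in $\Omega$. The point $w$ is a vertex exactly when $\dim L_{I(w)}=1$.

We have $G=g\nabla F$, and homogeneity gives $w^\top G(w)=0$. A point $w\in\Omega$ is *critical* if $G(w)^\top(v-w)\geq0$ for all $v\in\Omega$, or equivalently if it is a fixed point of (2.1). By the Karush–Kuhn–Tucker conditions, this means
$$
G(w)=\sum_{i\in I(w)}\lambda_ia_i\quad\text{for some }\lambda_i\geq0. \tag{3.2}
$$
The multiplier of $\mathbf 1^\top w=1$ is zero, as one sees by taking the inner product with $w$.

### 3.1 Classification of critical points

We first exclude a null set of return vectors.

**Definition 1 (Regularity).** The vector $p$ is *regular* if the following hold:

- (R1) $p\notin L_I^\perp$ whenever $L_I\neq\{0\}$.
- (R2) If $w\neq0$, $J\subset I(w)$ and $G(w)\in L_J^\perp$, then $L_J=L_{I(w)}$.
- (R3) $F$ takes distinct values on distinct rays of the one-dimensional spaces $L_I$.

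**Lemma 1.** *For fixed $g$ and $C$, almost every $p$ is regular.*

*Proof.* Conditions (R1) and (R3) exclude finitely many proper subspaces. If (R2) fails, then there are $L_I\subsetneq L_J$ such that $-p=c\nabla g(w)+z$, where $w$ is a unit vector of $L_I$, $c\in\mathbb R$ and $z\in L_J^\perp$. These parameters range over a manifold of dimension
$$
(\dim L_I-1)+1+(N-\dim L_J)\leq N-1.
$$
Its image under a locally Lipschitz map is null, and there are finitely many pairs $(I,J)$. ∎

Item (i) below is essentially the global optimality criterion of [14]. The other items treat the opposite sign.

**Proposition 1.** *Let $p$ be regular and let $w\in\Omega$ be critical.*

1. *(i) If $f(w)\leq0$, then $w$ is the unique global minimizer.*
2. *(ii) If $f(w)>0$, then $F(v)<F(w)$ for all $v\in A_{I(w)}\setminus\{w\}$.*
3. *(iii) If $f(w)>0$, then $w$ is a local minimizer if and only if it is a vertex.*

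*Moreover, there are finitely many critical points and exactly one global minimizer.*

*Proof.* Let $c:=F(w)$ and $h:=f-cg$. Then $h(w)=0$, $\nabla h(w)=G(w)$, and $h$ has the sign of $F-c$. The case $c=0$ is excluded by (3.2) and (R1).

If $c<0$, then $h$ is strictly convex on $\Omega$. Hence $h(v)>G(w)^\top(v-w)\geq0$ for $v\in\Omega\setminus\{w\}$, which proves (i). If $c>0$, then $h$ is strictly concave on $A_{I(w)}$ and $G(w)\in L_{I(w)}^\perp$. This proves (ii) and the necessity in (iii).

Now let $w$ be a vertex, and let $J$ index the positive multipliers in (3.2). By (R2), $A_J=A_{I(w)}=\{w\}$. Therefore
$$
G(w)^\top(v-w)=\sum_{i\in J}\lambda_ia_i^\top v>0\quad\text{for all } v\in\Omega\setminus\{w\}.
$$
Writing $v$ as a convex combination of vertices, we obtain $\delta>0$ such that $G(w)^\top(v-w)\geq\delta\|v-w\|_2$ on $\Omega$. Thus $w$ is a strict local minimizer.

By (i) and (ii), there is at most one critical point with $f\leq0$, and at most one with $f>0$ for each active set. Finally, the global minimizer is unique by (i) if the optimal value is nonpositive, and by (iii) and (R3) otherwise. ∎

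### 3.2 Convergence analysis of PGA

We begin with the descent estimate of [24], in a form that covers the whole segment between two iterates.

**Lemma 2.** *Suppose that (2.2) holds, and let $d^k:=w^{k+1}-w^k$. Then*
$$
F(w^k+td^k)\leq F(w^k)-\frac{t\|d^k\|_2^2}{2\alpha\max_\Omega g}\quad\text{for all } t\in[0,1].
$$

*Proof.* The projection inequality gives $G(w^k)^\top d^k\leq-\|d^k\|_2^2/\alpha$. By (2.2), the function $h:=f-F(w^k)g$ has a $(1/\alpha)$-Lipschitz gradient on $\Omega$. Hence
$$
h(w^k+td^k)\leq(-t+t^2/2)\|d^k\|_2^2/\alpha\leq-t\|d^k\|_2^2/(2\alpha).
$$
Dividing by $g(w^k+td^k)$ gives the claim. ∎

The next lemma is the main step. It uses the fact that a real-analytic function on a connected open set either vanishes identically or has a null zero set [18].

**Lemma 3.** *Fix $g$, $C$, $w^0\in\Omega$ and $r>0$, and let $\alpha=r/\|p\|_2$. For almost every $p$, every iterate $w^K$, $K\geq1$, that is a critical point is a vertex.*

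*Proof.* Define $G_j(w,p):=-p+\frac{p^\top w}{g_j(w)}\nabla g_j(w)$. Consider a finite sequence $(j_0,I_1,j_1,\dots,I_K,j_K)$ such that every $A_{I_k}$ is nonempty and $L:=L_{I_K}$ has dimension at least two. For *every* $p\neq0$, set $y^0(p):=w^0$ and
$$
y^k(p):=P_{A_{I_k}}\Big(y^{k-1}(p)-\frac r{\|p\|_2}G_{j_{k-1}}\big(y^{k-1}(p),p\big)\Big),\qquad
\Psi(p):=P_L\,G_{j_K}\big(y^K(p),p\big).
$$
These projections are affine, and $\mathbf 1^\top y^k(p)=1$ ensures that $y^k(p)\neq0$. Hence $y^K$ and $\Psi$ are real-analytic on the connected set $\mathbb R^N\setminus\{0\}$.

We claim that $\Psi$ is not identically zero. Suppose that it is. If $p^\top y^K(p)=0$, then $\Psi(p)=-P_Lp$, and so $p\in L^\perp$. Thus the continuous function $p\mapsto p^\top y^K(p)$ has no zero on $\mathbb R^N\setminus L^\perp$. This set is connected, since $L^\perp$ has codimension at least two. It contains $\mathbf 1$ and $-\mathbf 1$, since $A_{I_K}\neq\emptyset$. At these two points the function equals $1$ and $-1$, which is a contradiction.

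The zero set of $\Psi$ is therefore null. There are countably many sequences, so the union of these zero sets is null.

Suppose now that, for some $p$, the iterate $w^K$ is critical and is not a vertex. Take $I_k:=I(w^k)$, and choose $j_k$ so that $g_{j_k}$ has the value and gradient of $g$ at $w^k$. If $w^k=P_\Omega(z)$, then $w^k$ minimizes the distance to $z$ on $A_{I_k}$ locally, and hence globally. By induction, $w^k=y^k(p)$ for all $k\leq K$. Now (3.2) gives $\Psi(p)=0$, so $p$ lies in the null set above. ∎

**Theorem 1.** *Let Assumption 1 hold, and fix $C$, $w^0\in\Omega$ and $r$ as in (2.2). For almost every $p$, PGA either converges to the global minimizer of (1.1) or reaches a trap in finitely many steps and stays there.*

*Proof.* Let $p$ be regular and satisfy the conclusion of Lemma 3. Lemma 2 gives $d^k\to0$. Hence the cluster points of $\{w^k\}$ form a connected set of fixed points of (2.1). This set is finite by Proposition 1, so $w^k$ converges to a critical point $w^*$. If $f(w^*)\leq0$, then $w^*$ is the global minimizer.

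Assume that $f(w^*)>0$. Choose $J$ such that $I(w^{k+1})=J$ for infinitely many $k$. Then $J\subset I(w^*)$, and for these $k$ the optimality condition of the projection gives
$$
d^k+\alpha G(w^k)\in L_J^\perp+\mathbb R\mathbf 1.
$$
In the limit, $G(w^*)\in L_J^\perp+\mathbb R\mathbf 1$. Taking the inner product with $w^*$ shows that $G(w^*)\in L_J^\perp$. By (R2), $w^{k+1}\in A_{I(w^*)}$ for these $k$.

Since $F(w^{k+1})\geq F(w^*)$, Proposition 1(ii) forces $w^{k+1}=w^*$. By Lemma 3, $w^*$ is a vertex, and by Proposition 1(iii) it is a local minimizer. It is therefore either the global minimizer or a trap. ∎

The exceptional set cannot be omitted. For $g=\|\cdot\|_2$, $\ell=0$ and $p=-\mathbf 1$, the point $\mathbf 1/N$ is fixed by PGA and maximizes $F$.

## 4 Probability of global optimality

We say that PGA *fails* on a feasible problem if it does not converge to a global minimizer. A feasible problem is *losing* if $f>0$ on all of $\Omega$. In that case no initial point satisfies the sign condition.

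### 4.1 The number of traps

For $\sigma\in\{\pm1\}^m$, let $D:=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ and $D':=\operatorname{diag}(\sigma_{N+1},\dots,\sigma_m)$. *Version $\sigma$* of (1.1) is the problem with data $(Dp,\ g\circ D,\ D'CD)$.

In the variable $x=Dw$, its objective is $F(x)$, which is constant along rays. Its feasible points correspond to the rays of the cone
$$
K_\sigma:=\{x\mid\sigma_ia_i^\top x\geq0,\ i=1,\dots,m\}.
$$
In this variable, criticality is (3.2) with $\sigma_ia_i$ in place of $a_i$. Assumption 1 and regularity pass to every version. For the count we need one more condition, which is automatic if $\ell=0$.

**Assumption 2.** Any $N$ of the vectors $a_1,\dots,a_m$ are linearly independent.

We recall Schläfli's formula [8, Theorem 1]. If $m\geq d$ and any $d$ of $m$ given vectors in $\mathbb R^d$ are independent, then their orthogonal hyperplanes divide $\mathbb R^d$ into
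$$
n(m,d):=2\sum_{k=0}^{d-1}\binom{m-1}k
$$
open cones. The following consequence is standard.

**Lemma 4.** *Let $m\geq d\geq1$, and suppose that any $d$ of the vectors $a_1,\dots,a_m,p\in\mathbb R^d$ are independent. Then exactly $n(m,d)$ cones $K_\sigma$ differ from $\{0\}$, and each of them has nonempty interior. Exactly $\binom{m-1}{d-1}$ of them satisfy $p^\top x<0$ on $K_\sigma\setminus\{0\}$.*

*Proof.* The given vectors orthogonal to a fixed $x\neq0$ are independent. A small perturbation of $x$ can therefore give their inner products with $x$ any prescribed signs. Together with Schläfli's formula, this proves the first assertion. It also shows that $p^\perp$ splits the interior of $K_\sigma$ whenever it meets $K_\sigma\setminus\{0\}$.

The hyperplane $p^\perp$ splits $n(m+1,d)-n(m,d)$ cones. By Pascal's rule, the number of remaining cones is $2n(m,d)-n(m+1,d)=2\binom{m-1}{d-1}$. They form antipodal pairs, and $p^\top x$ is negative on exactly one cone of each pair. ∎

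**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $p$ be regular. Among the $2^m$ versions of (1.1), exactly $n(m,N)$ are feasible and exactly $\binom{m-1}{N-1}$ are losing. The total number of traps in all versions is*
$$
\binom{m-1}{N-2}.
$$

*Proof.* The first two counts follow from (R1) and Lemma 4.

We next count the local minimizers with $f>0$. By Proposition 1, these are the critical vertices with $f>0$. Every vertex corresponds to a ray of a line $L_I$ with $|I|=N-1$. By (R1), each such line has exactly one ray on which $f>0$. Let $x$ generate this ray.

Assumption 2 gives $I(x)=I$. Since $x^\top G(x)=0$, there is a unique expansion $G(x)=\sum_{i\in I}\lambda_ia_i$, and every $\lambda_i$ is nonzero by (R2). Thus $x$ is feasible and critical in version $\sigma$ if and only if
$$
\sigma_i=\operatorname{sign}\lambda_i\quad(i\in I),\qquad\sigma_i=\operatorname{sign}a_i^\top x\quad(i\notin I).
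$$
Exactly one $\sigma$ satisfies these conditions. Hence all versions together have $\binom m{N-1}$ local minimizers with $f>0$.

Such a point can be globally optimal only in a losing version. Each losing version has exactly one global minimizer, and $f>0$ there. Local minimizers with $f\leq0$ are never traps. The number of traps is therefore $\binom m{N-1}-\binom{m-1}{N-1}=\binom{m-1}{N-2}$. ∎

The same argument shows that, when $|I|\leq N-2$, the ray maximizing $F$ on $L_I\setminus\{0\}$ is critical in exactly one version. For $\ell=0$ this gives $2^N-N-1$ further nonoptimal critical points, almost one per version. A union bound over all nonoptimal critical points would thus be useless, which is why we need Theorem 1.

### 4.2 Sign-invariant markets

**Assumption 3.** The random pair $(R,C)$ has a density, and $(RD,D'CD)$ has the same distribution as $(R,C)$ for every $\sigma$.

This holds, for example, if the columns of $R$ and the rows of $C$ are independent and have even densities. It also holds for arbitrarily dependent data with a density, once each asset and each constraint is given an independent random orientation.

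**Theorem 3.** *Let Assumption 3 hold, let $p$ and $Q$ be given by (2.3), and let $g$ be given by (2.3) or (3.1). Let $w^0\in\Omega$ and $r$ be Borel functions of $(Q,C)$ satisfying (2.2). Then*
$$
\mathbb P(\text{PGA fails}\mid\Omega\neq\emptyset)\ \leq\ \frac{\binom{N+\ell-1}{N-2}}{2\sum_{k=0}^{N-1}\binom{N+\ell-1}{k}}\ \leq\ \frac14, \tag{4.1}
$$
*and*
$$
\mathbb P(\text{PGA fails}\mid\text{the problem is losing})\leq\frac{N-1}{\ell+1}. \tag{4.2}
$$
*In particular, SRM-PGA converges to the portfolio of maximal SR with probability at least $1-(N-1)2^{-N}$.*

*Proof.* The map $R\mapsto(p,Q)$ is a linear isomorphism onto the product of $\mathbb R^N$ and the space of matrices with zero column sums. Hence $p$ has a conditional density given $(Q,C)$. The objects $g$, $\Omega$, $w^0$ and $r$ are determined by $(Q,C)$. By Lemma 1, Theorem 1 and Fubini's theorem, almost surely $p$ is regular and failure implies the existence of a trap. Assumption 2 also holds almost surely.

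Let $X$ be the number of traps. The data $(RD,D'CD)$ define version $\sigma$, so all versions have the same distribution. Averaging Theorem 2 gives
$$
\mathbb EX=2^{-m}\tbinom{m-1}{N-2},\qquad\mathbb P(\Omega\neq\emptyset)=2^{-m}n(m,N),\qquad\mathbb P(\text{losing})=2^{-m}\tbinom{m-1}{N-1}.
$$
Since $\mathbb P(\text{PGA fails})\leq\mathbb EX$, we obtain (4.2) and the first inequality in (4.1). For $\ell=0$ the latter bound equals $(N-1)2^{-N}$.

For the second inequality, write $b_k:=\binom{m-1}k$ and $b_{-1}:=0$. It suffices to show that $b_{N-1}+b_{N-3}\geq b_{N-2}$. This is clear for $N=2$. For $N\geq3$,
$$
\frac{b_{N-1}+b_{N-3}}{b_{N-2}}=\frac{\ell+1}{N-1}+\frac{N-2}{\ell+2}\geq\frac{(\ell+1)+(N-2)}{N+\ell-1}=1.\qquad∎
$$

For comparison, the symmetry $R\mapsto-R$ shows that the initial point of SRM-PGA violates the sign condition with probability exactly $1/2$. For $N=25$, Theorem 3 replaces this failure bound by $7.2\times10^{-7}$. Moreover, (4.2) shows that when $\ell$ is much larger than $N$, PGA usually succeeds even on losing problems.

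### 4.3 Examples attaining the bound

We now show that markets dominated by a single risk factor are extremal.

**Proposition 2.** *Fix $N\geq2$, $T\geq2$ and $\epsilon>0$, and let $g$ be given by (2.3).*

1. *(i) There is a distribution satisfying Assumption 3 for which SRM-PGA fails with probability exactly $(N-1)2^{-N}$.*
2. *(ii) For every $\ell$, there are such a distribution and a rule $w^0(Q,C)$ for which the first inequality in (4.1) is an equality.*

*Proof.* Choose a unit vector $z\in\mathbb R^T$ orthogonal to $\mathbf 1$. Given $p,u\in\mathbb R^N$ and $s>0$, set $R_s:=\mathbf 1p^\top+s\sqrt{T-1}\,zu^\top$. Its mean return vector is $p$, and
$$
g(w)^2=s^2(u^\top w)^2+\epsilon\|w\|_2^2.
$$
In a given version, write $U(w):=u^\top Dw$ and $W:=\{w\in\Omega\mid U(w)=0\}$. On $W$ the objective does not depend on $s$. At each point outside $W$ it tends to zero as $s\to\infty$.

We first prove (i). Take $u=(1,\dots,1,N)^\top$ and $p_j=-ju_j$. For $2\leq i\leq N$, consider the version that reverses the first $i-1$ assets. Its numerator satisfies
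$$
f(w)-\big(i-\tfrac12\big)U(w)=\sum_{j=1}^N\big|j-i+\tfrac12\big|u_jw_j\geq\tfrac12\quad\text{on }\Omega.
$$
Also, $U(w^0)\geq1/N$. For large $s$, all these $N-1$ versions therefore satisfy
$$
f(e_1)<0,\qquad f>0\ \text{on }\Omega\cap\{U\geq0\},\qquad F(w^0)<\min_WF. \tag{4.3}
$$
By compactness, (4.3) remains true, with $U$ unchanged, when $R_s$ is replaced by any matrix in a small ball around it.

By Lemma 2, no segment $[w^k,w^{k+1}]$ meets $W$. Hence $U(w^k)>0$ and $F(w^k)>0$ for all $k$, while the optimal value is negative. Thus SRM-PGA fails in these $N-1$ versions. Now draw a matrix uniformly from the ball and give its columns independent uniform signs. The failure probability is at least $(N-1)2^{-N}$, and Theorem 3 gives equality.

We next prove (ii). Choose $C,u,p$ so that any $N$ of $a_1,\dots,a_m,u,p$ are independent and $p$ is regular for every positive integer $s$. Lemma 1 permits this choice. Apply Lemma 4 to the projections of $a_1,\dots,a_m,p$ onto $u^\perp$. It yields $\binom{m-1}{N-2}$ versions in which $f>0$ on $W$ and some point of $W$ satisfies all inequalities strictly.

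In each of these versions, $\Omega$ has points on both sides of $W$. For large $s$, the minimizers of $F$ on $\Omega\cap\{U\geq0\}$ and on $\Omega\cap\{U\leq0\}$ thus lie outside $W$. They are distinct local minimizers, so one of them is a trap.

This trap is a vertex certified by strict inequalities: its inactive slacks, its multipliers and its numerator are positive, and some strictly feasible point has a smaller objective value. The vertex with the same active set therefore remains a trap for all data in a small ball around $(R_s,C)$.

Draw the data uniformly from this ball and apply a uniform $\sigma$. The columns of $Q$ and the rows of $C$ are nonzero at the center, so for a small ball the resulting pair $(Q,C)$ determines $\sigma$. We can thus let $w^0$ be the trap in each of the selected versions. A trap is a fixed point of (2.1), and equality follows. ∎

### 4.4 Gaussian markets with arbitrary correlations

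Assumption 3 excludes markets with positive expected returns or a common upward and downward movement. We now treat such markets in the Gaussian case, with $\ell=0$ and $g$ given by (2.3).

Let the rows of $R$ be independent with distribution $\mathcal N(\mu,\Sigma)$, where $\Sigma$ is positive definite with correlation matrix $\Gamma$. For $Z\sim\mathcal N(0,\Gamma)$, define
$$
\Lambda(x):=\mathbb P(Z\leq x),\qquad\omega(x):=\sum_{i=1}^N\partial_i\Lambda(x),\qquad H(t):=\Lambda(t\mathbf 1).
$$
Thus $H$ is the distribution function of $\max_jZ_j$, and $H'(t)=\omega(t\mathbf 1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 5.** *We have $\omega(x)\leq H'(0)$ for all $x\leq0$, and $H'(0)\leq\sqrt e\,H(1)$.*

*Proof.* Conditioning on $Z_i$ gives
$$
\partial_i\Lambda(x)=\varphi(x_i)\,\mathbb P\big(Z_j-\Gamma_{ij}Z_i\leq x_j-\Gamma_{ij}x_i\ \text{for all } j\neq i\big). \tag{4.4}
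$$
Differentiating, we get $\partial_i^2\Lambda=-x_i\partial_i\Lambda-\sum_{j\neq i}\Gamma_{ij}\partial_i\partial_j\Lambda$. The mixed derivatives are nonnegative, so
$$
\partial_i\omega=-x_i\partial_i\Lambda+\sum_{j\neq i}(1-\Gamma_{ij})\partial_i\partial_j\Lambda\geq-x_i\partial_i\Lambda.
$$
Hence $\omega$ is nondecreasing in each coordinate on $\{x\leq0\}$, which proves the first claim. Summing over $i$ at $x=t\mathbf 1$ gives $H''(t)\geq-tH'(t)$. Thus $H'(t)\geq e^{-t^2/2}H'(0)$ for $t\geq0$, and integration over $[0,1]$ proves the second claim. ∎

**Theorem 4.** *Let $\mu\geq0$ and $T\geq2$, and let $X_\epsilon$ be the number of traps. Then $\beta:=\lim_{\epsilon\downarrow0}\mathbb EX_\epsilon$ exists, and*
$$
\limsup_{\epsilon\downarrow0}\mathbb P(\text{SRM-PGA fails})\leq\beta\leq\sqrt{\pi/2}\,H'(0).
$$
*Moreover, the following hold:*

1. *(i) If $\mu=0$, then $\beta=\sqrt{\pi/2}\,H'(0)-H(0)$ for every $T$.*
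2. *(ii) Fix $\rho\in(0,1)$. If $\Gamma_{ij}\leq\rho$ for all $i\neq j$, then $\beta\leq N^{1-1/\rho+o(1)}$ as $N\to\infty$, uniformly in $\mu$, $\Sigma$ and $T$. If $\mu=0$ and all these correlations equal $\rho$, then $\beta=N^{1-1/\rho+o(1)}$.*

*Proof.* Since $R$ has a density, the failure probability is at most $\mathbb EX_\epsilon$, as in Theorem 3. By Proposition 1, almost surely
$$
X_\epsilon=\#\{i\mid p_i<0,\ e_i\text{ is critical}\}-\mathbf 1_{\{p<0\}}.
$$
Write $R_i$ and $Q_i$ for the columns of $R$ and $Q$. By (3.2), $e_i$ is critical exactly when $p_j\leq p_iQ_i^\top Q_j/(\|Q_i\|_2^2+\epsilon)$ for all $j\neq i$. At $\epsilon=0$, this is the event
$$
B_i:=\{\xi^\top R_j\leq0\ \text{for all } j\neq i\},\qquad\xi:=\frac{\mathbf 1}T-\frac{p_iQ_i}{\sqrt{T-1}\,\|Q_i\|_2^2}.
$$
Almost surely, $Q_i\neq0$ and none of these inequalities is an equality. Bounded convergence gives
$$
\beta=\sum_{i=1}^N\mathbb P(p_i<0,\ B_i)-\mathbb P(p<0). \tag{4.5}
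$$
These events are unchanged by positive rescaling of the assets, so we may assume that $\Sigma=\Gamma$.

We condition on $R_i$, as one conditions on the benchmark in the efficiency test of [11]. The vector $\xi$ depends only on $R_i$ and satisfies $\xi^\top\mathbf 1=1$ and $\xi^\top R_i=0$. The number $\theta:=1/\|\xi\|_2$ is at most $\sqrt T$ and is an even function of $R_i$. Write
$$
R_j=\Gamma_{ij}R_i+(\mu_j-\Gamma_{ij}\mu_i)\mathbf 1+\zeta_j\qquad(j\neq i).
$$
The matrix with columns $\zeta_j$ is independent of $R_i$, and its rows are independent copies of $(Z_j-\Gamma_{ij}Z_i)_{j\neq i}$. Multiplying by $\theta\xi^\top$ and using (4.4), we obtain
$$
\mathbb P(B_i\mid R_i)=\frac{\partial_i\Lambda(-\theta\mu)}{\varphi(\theta\mu_i)}.
$$

The density of $R_i$ relative to $\mathcal N(0,I_T)$ is $\exp(T\mu_ip_i-T\mu_i^2/2)$. On $\{p_i<0\}$ it is at most $\exp(-\theta^2\mu_i^2/2)=\sqrt{2\pi}\,\varphi(\theta\mu_i)$. Let $\mathbb E_0$ denote expectation under $R_i\sim\mathcal N(0,I_T)$. The symmetry $R_i\mapsto-R_i$ yields
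$$
\mathbb P(p_i<0,\ B_i)\leq\sqrt{\pi/2}\ \mathbb E_0\,\partial_i\Lambda(-\theta\mu).
$$
Under $\mathbb E_0$, the distribution of $\theta$ is the same for every $i$. Summing and applying Lemma 5 gives
$$
\sum_{i=1}^N\mathbb P(p_i<0,\ B_i)\leq\sqrt{\pi/2}\ \mathbb E_0\,\omega(-\theta\mu)\leq\sqrt{\pi/2}\,H'(0),
$$
with equality throughout if $\mu=0$. Together with (4.5), this proves the general bound and (i).

We finally prove (ii). Let $H_\rho$ be the function $H$ when all correlations equal $\rho$, and let $M$ be the maximum of $N$ independent standard normal variables. Then
$$
H_\rho(t)=\mathbb E\,\Phi\Big(\frac{t-\sqrt{1-\rho}\,M}{\sqrt\rho}\Big). \tag{4.6}
$$
Slepian's inequality [22] states that increasing the correlations of $Z$ does not decrease $\mathbb P(\max_jZ_j\leq t)$. By Lemma 5, $H'(0)\leq\sqrt e\,H_\rho(1)$. For $\delta\in(0,1)$ and $x=\sqrt{2(1-\delta)\log N}$,
$$
H_\rho(1)\leq\Phi(x)^N+\Phi\Big(\frac{1-\sqrt{1-\rho}\,x}{\sqrt\rho}\Big)\leq e^{-N^{\delta+o(1)}}+N^{(1-\delta)(1-1/\rho)+o(1)}.
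$$
Since $\delta$ is arbitrary, the upper bound follows.

For the lower bound, let $Y:=\sqrt{(1-\rho)/\rho}\,M$. By (i) and (4.6),
$$
\beta=\mathbb E\Big[\frac{e^{-Y^2/2}}{2\sqrt\rho}-\Phi(-Y)\Big].
$$
We have $\Phi(-y)\leq\frac12e^{-y^2/2}$ for $y\geq0$, and $\mathbb P(M<0)=2^{-N}$. Therefore
$$
\beta\geq\tfrac12\big(\rho^{-1/2}-1\big)N^{1-1/\rho}\,\mathbb P\big(0\leq M\leq\sqrt{2\log N}\big)-2^{-N}.
$$
The probability on the right tends to one, which completes the proof. ∎

The lower bound in (ii) concerns the expected number of traps. We do not claim that the equally weighted initial point falls into them at this rate.

## 5 Conclusion

For return-to-risk ratios, PGA generically fails only by stopping at a vertex that is a nonglobal local minimizer. The number of such vertices, summed over sign changes, depends only on the numbers of assets and constraints. This determines the largest possible failure probability of SRM-PGA in a sign-invariant market: it is $(N-1)2^{-N}$. In Gaussian markets with nonnegative means and correlations bounded away from one, the failure probability at vanishing regularization decays at least polynomially in $N$.

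On the plain simplex, Proposition 1 shows that the remaining failures can be avoided by starting from the asset with the best individual SR. With side constraints the losing case is NP-hard, and (4.2) provides an average-case guarantee for it. Our analysis does not bound the number of iterations spent in the region $f>0$, and it does not cover nonlinear convex numerators.
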